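\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,latexsym,theorem}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newenvironment{Proofc}[1]{\smallskip\par\noindent\textsc{#1}\quad}%
  {\hfill$\Box$\bigskip\par}
\newenvironment{Proof}{\begin{Proofc}{Proof}}{\end{Proofc}}

\newcommand{\G}{\Gamma}
\newcommand{\pd}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}
\title{Stationary Mean Field Games on networks: a short proof under a
lower bound on the coupling, and a counterexample without it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the existence and uniqueness theorem of Camilli and Marchi for
stationary Mean Field Games on a finite connected network, with a convex
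Hamiltonian of quadratic growth and a local coupling $V$. The theorem was
stated for every $V\in C^1$. In this generality it is false: we give a system
with $V(m)=-48m^2$ and no solution. We prove existence whenever $V$ is
continuous and $V(m)\ge-\kappa m^2-K$, with $\kappa$ below an explicit
constant. This includes all couplings bounded from below. Under the
monotonicity condition of the original theorem, we obtain existence and
uniqueness with no added hypothesis. The existence proof is one application
of Schaefer's theorem, in which only the Laplacian is inverted.
\end{abstract}
\begin{description}
\item[\textbf{MSC 2020}:] 35R02, 35Q89, 49N80.
\item[\textbf{Keywords}:] mean field games, networks, Kirchhoff conditions,
a priori estimates, non-existence.
\end{description}

\section{Introduction}\label{intro}

Mean Field Games (MFG), which originate in \cite{hmc,ll}, model equilibria
among a continuum of identical players. In the stationary case an equilibrium
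consists of a value function $u$, an ergodic cost $\rho$ and a probability
density $m$. They solve a Hamilton-Jacobi-Bellman (HJB) equation, in which the
density enters through a cost $V(m)$, together with a Fokker-Planck (FP)
equation. On a network one adds, at each vertex, a Kirchhoff condition for $u$
and a balance of fluxes for $m$.

The purpose of this note is to give an elementary treatment of the basic
result on this system, due to Camilli and Marchi
\cite[Theorem 3.1]{cm}.\footnote{Statements and numbering from \cite{adlt},
\cite{cm} and \cite{ci} refer to the arXiv versions.} For convex Hamiltonians
of quadratic growth, it asserts that a classical solution exists for every
$V\in C^1([0,+\infty))$, and that it is unique if $V$ is strictly monotone.

The proof in \cite{cm} first develops a theory for each equation. The HJB
equation is solved by a vanishing discount limit, which rests on a comparison
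principle and on the Boccardo-Murat-Puel method. The FP equation is solved by
the Fredholm alternative, and the positivity of $m$ comes from the long-time
behaviour of a semigroup. A further fixed point argument couples the two.
Achdou, Dao, Ley and Tchou observed that this proof only covers bounded
couplings \cite[Remark 1.14]{adlt}. They reached all continuous $V$ bounded
from below \cite[Theorem 1.13]{adlt}, again solving the two equations
separately, then truncating $V$ and passing to the limit. Their theorem also
allows subquadratic Hamiltonians and more general transition conditions, and
sticky vertices are studied in \cite{bc}. We do not consider these extensions.

The existence statement of \cite{cm} cannot be proved as written, because it is
false: Theorem \ref{counter} gives data which satisfy all its hypotheses, with
$V(m)=-48m^2$, and admit no solution. We therefore add one hypothesis for
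existence, namely
\[
V(m)\ge-\kappa m^2-K\qquad\text{with $\kappa$ below an explicit constant.}
\]
It holds for the couplings of \cite{adlt}, and whenever
$V(m)\ge-c(1+m^\alpha)$ with $0\le\alpha<2$ and any $c>0$. The counterexample
shows that this last sufficient condition cannot be extended to $\alpha=2$. For
monotone couplings nothing is added, and we obtain both existence and
uniqueness as stated in \cite{cm}.

Our proof never solves the HJB or the FP equation by itself. We move all lower
order terms to the right-hand side, invert the Laplacian, and apply Schaefer's
theorem to the pair $(u,m)$. The a priori bound comes from four test functions:
$\min\{m,\eps\}$, $\log m$ and $u$ in the FP equation, and $m$ minus its mean in
the HJB equation. No discounted problem, comparison principle, Fredholm theory,
parabolic equation or approximation of $H$ or $V$ is needed.

The individual devices are known. Testing each equation with the solution of
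the other, and the monotonicity argument for uniqueness, are due to Lasry and
Lions \cite{ll}; energy estimates of this kind are used on networks in
\cite{adlt}. The control of $m$ by the kinetic energy for couplings unbounded
from below, and the corresponding critical exponent, are found in Cirant's work
on the torus \cite{ci}. The system is handled as a single equation in a Banach
space in, for instance, \cite{gpv,bls}. Our positivity argument is a variant of
the truncation proof of the weak maximum principle \cite[Theorem 8.1]{gt}. The
counterexample uses the Hopf-Cole transformation (see \cite{ll,ci}). It imitates
on a network the mass threshold for positive solutions of the critical
Schr\"odinger equation with Dirichlet conditions \cite{ntv}.

We close this section with our notation. Section \ref{sec2} puts the system in
weak form. Section \ref{sec3} states the two theorems, gives one estimate for
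each equation, and proves existence and uniqueness. The counterexample, which
is not needed for that proof, is in Appendix \ref{appendix}.

\vskip 6mm
{\bf Networks.} Throughout, $\G$ is a connected network with finitely many
vertices $\{v_i\}_{i\in I}$ and edges $\{e_j\}_{j\in J}$. Each edge joins two
distinct vertices and is identified with an interval $[0,l_j]$, $l_j>0$.
Vertices of degree one are allowed. We write $j\in Inc_i$ if $v_i$ is an
endpoint of $e_j$, and set $\sigma_{ij}=1$ if it is the endpoint $0$ and
$\sigma_{ij}=-1$ if it is the endpoint $l_j$. The restriction of a function $w$
to $e_j$ is $w_j$, and $\pd$ is the derivative in the coordinate of the edge.

Integrals over $\G$ are sums of integrals over the edges, $\|\cdot\|_p$ is the
norm of $L^p(\G)$, and $|\G|=\sum_jl_j$. We set
\[
\bar m:=\frac1{|\G|},\qquad \mean{w}:=\bar m\int_\G w\,dx,\qquad
w^+:=\max\{w,0\}.
\]
A function is \emph{edgewise} $C^k$ if $w_j\in C^k([0,l_j])$ for all $j$, with
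no matching at the vertices. The Banach space $C^k(\G)$ consists of the
edgewise $C^k$ functions which are continuous on $\G$. Likewise $H^1(\G)$
consists of the continuous functions with $w_j\in H^1(0,l_j)$ for all $j$. By
the Arzel\`a-Ascoli theorem, the embeddings $C^2(\G)\subset C^1(\G)$ and
$H^1(\G)\subset C^0(\G)$ are compact. Integration along a simple path from a
minimum point to a maximum point gives
\begin{equation}\label{osc}
\max_\G w-\min_\G w\le\|\pd w\|_1\le|\G|^{1/2}\|\pd w\|_2
\qquad\forall w\in H^1(\G).
\end{equation}

\section{A weak formulation of the MFG system}\label{sec2}

Let $\nu$ be equal to a constant $\nu_j>0$ on each edge $e_j$, and let
$\nu_0:=\min_j\nu_j$. The Hamiltonian $H$ is a family of functions
$H_j:[0,l_j]\times\R\to\R$. A \emph{solution} of the MFG system is a triple
$(u,m,\rho)\in C^2(\G)\times C^2(\G)\times\R$ such that
\begin{equation}\label{MFG}
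\left\{
\begin{aligned}
&-\nu\pd^2u+H(x,\pd u)+\rho=V(m)&&\text{on each edge},\\
&\nu\pd^2m+\pd\big(m\,\pd_pH(x,\pd u)\big)=0&&\text{on each edge},\\
&\sum_{j\in Inc_i}\sigma_{ij}\,\nu_j\pd u_j(v_i)=0&&i\in I,\\
&\sum_{j\in Inc_i}\sigma_{ij}\big[\nu_j\pd m_j
   +m_j\,\pd_pH_j(\cdot,\pd u_j)\big](v_i)=0&&i\in I,\\
&\int_\G u\,dx=0,\qquad\int_\G m\,dx=1,\qquad m\ge0.
\end{aligned}
\right.
\end{equation}
Continuity at the vertices is part of the definition of $C^2(\G)$. This is the
system of \cite[Theorem 3.1]{cm}, where the signs $\sigma_{ij}$ are absorbed
into derivatives oriented away from the vertex.

Both transition conditions are handled by the following observation.

\begin{Lemma}\label{parts}
Let $F\in L^2(\G)$ and let $g$ be edgewise continuous. Then
\[
\int_\G F\,\pd\phi\,dx=\int_\G g\phi\,dx\qquad\forall\phi\in H^1(\G)
\]
if and only if $F$ is edgewise $C^1$, $-\pd F=g$ on each edge, and
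$\sum_{j\in Inc_i}\sigma_{ij}F_j(v_i)=0$ for all $i\in I$.
\end{Lemma}
\begin{Proof}
If $F$ is edgewise $C^1$, integration by parts gives
\[
\int_\G F\,\pd\phi\,dx=-\int_\G\pd F\,\phi\,dx
-\sum_{i\in I}\phi(v_i)\sum_{j\in Inc_i}\sigma_{ij}F_j(v_i),
\]
which proves the ``if'' part. Conversely, test functions supported inside an
edge give $-\pd F=g$ in distributions, so $F$ is edgewise $C^1$. Now use the
formula above with $\phi$ equal to $1$ at $v_i$ and to $0$ at the other
vertices.
\end{Proof}

In particular, a solution of \eqref{MFG} satisfies, for all $\phi\in H^1(\G)$,
\begin{align}
&\int_\G\nu\,\pd u\,\pd\phi\,dx
   =\int_\G\big(V(m)-H(x,\pd u)-\rho\big)\phi\,dx,\label{wHJB}\\
&\int_\G\big(\nu\,\pd m+m\,\pd_pH(x,\pd u)\big)\pd\phi\,dx=0.\label{wFP}
\end{align}
The only linear problem that we have to solve is the Poisson equation.

\begin{Lemma}\label{poisson}
For $f,g\in L^2(\G)$ there is a unique $w=S(f,g)\in H^1(\G)$ with $\mean w=0$
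and
\[
\int_\G\nu\,\pd w\,\pd\phi\,dx=\int_\G(f-\mean f)\phi\,dx+\int_\G g\,\pd\phi\,dx
\qquad\forall\phi\in H^1(\G).
\]
The map $S:L^2(\G)\times L^2(\G)\to H^1(\G)$ is linear and bounded. If $f$ is
edgewise continuous, then $S(f,0)\in C^2(\G)$ and
$\|S(f,0)\|_{C^2}\le c\|f\|_\infty$, with $c=c(\G,\nu)$.
\end{Lemma}
\begin{Proof}
By \eqref{osc}, the left-hand side is an equivalent scalar product on the
subspace of $H^1(\G)$ of functions with zero mean. Apply the Riesz
representation theorem there, and note that both sides vanish when $\phi$ is
constant. If $g=0$ and $f$ is edgewise continuous, Lemma \ref{parts} gives
$w\in C^2(\G)$ and $-\nu\pd^2w=f-\mean f$. Together with the $H^1$ bound, this
yields the $C^2$ bound.
\end{Proof}

\section{Main results}\label{sec3}

We keep the assumptions of \cite{cm} on the Hamiltonian: there are
$\delta,C>0$ such that, for all $j\in J$,
\begin{align}
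&H_j\in C^2([0,l_j]\times\R)\quad\text{and $H_j(x,\cdot)$ is convex for every
$x$};\label{H1}\\
&\delta p^2-C\le H_j(x,p)\le Cp^2+C\quad\text{on $[0,l_j]\times\R$}.\label{H2}
\end{align}

\begin{Theorem}\label{main}
Assume \eqref{H1}-\eqref{H2} and let $V:[0,+\infty)\to\R$ be continuous.
\begin{itemize}
\item[(i)] Suppose that, for some $K\ge0$ and some $0\le\kappa<\nu_0^2/(4C)$,
\begin{equation}\label{Vlow}
V(s)\ge-\kappa s^2-K\qquad\forall s\ge0.
\end{equation}
Then \eqref{MFG} has a solution $(u,m,\rho)\in C^2(\G)\times C^2(\G)\times\R$,
and $m>0$.
\item[(ii)] Suppose instead that, for all positive $m_1,m_2\in C^2(\G)$ with
integral $1$,
\begin{equation}\label{Vmon}
\int_\G\big(V(m_1)-V(m_2)\big)(m_1-m_2)\,dx\le0\quad\Longrightarrow\quad
m_1=m_2.
\end{equation}
Then \eqref{MFG} has exactly one solution.
\end{itemize}
\end{Theorem}

Hypothesis \eqref{Vlow} does not appear in \cite{cm}. The next result shows that
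neither this hypothesis nor the restriction on $\kappa$ can be dropped. We do
not claim that the constant $\nu_0^2/(4C)$ is optimal.

\begin{Theorem}\label{counter}
There are a connected network with no vertex of degree one, constants
$\nu_j>0$ and a Hamiltonian satisfying \eqref{H1}-\eqref{H2} for which system
\eqref{MFG} with $V(s)=-48s^2$ has no solution.
\end{Theorem}

\subsection{On the Hamilton-Jacobi-Bellman equation}

Since the edges are one-dimensional, an $L^2$ bound on $\pd u$ already gives a
$C^1$ bound.

\begin{Lemma}\label{hjb}
Assume \eqref{H1}-\eqref{H2}. Let $t\in[0,1]$ and $g\in C^0(\G)$, and let
$u\in C^2(\G)$ satisfy $\mean u=0$ and
\[
-\nu\pd^2u=t(f-\mean f),\qquad\text{where } f=g-H(x,\pd u).
\]
Then $\|u\|_{C^1}\le c\,(1+\|g\|_\infty+\|\pd u\|_2^2)$, with $c=c(\G,\nu,C)$.
\end{Lemma}
\begin{Proof}
By \eqref{H2},
\[
\nu_0\|\pd^2u\|_1\le2\|f\|_1\le2|\G|(\|g\|_\infty+C)+2C\|\pd u\|_2^2 .
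\]
On $e_j$ we have $|\pd u|\le l_j^{-1}\|\pd u\|_1+\|\pd^2u\|_1$. Finally,
\eqref{osc} gives $\|u\|_\infty\le\|\pd u\|_1\le|\G|+\|\pd u\|_2^2$.
\end{Proof}

\subsection{On the Fokker-Planck equation}

We put $m^+$ in the drift term, so that the sign of $m$ need not be known in
advance.

\begin{Lemma}\label{fp}
Let $b\in L^\infty(\G)$, and let $m\in H^1(\G)$ satisfy $\int_\G m\,dx=1$ and
\[
\int_\G(\nu\,\pd m+b\,m^+)\,\pd\phi\,dx=0\qquad\forall\phi\in H^1(\G).
\]
Then $m>0$ on $\G$, and
\begin{equation}\label{maxm}
\nu_0^2\,\big(\max_\G m-\bar m\big)^2\le\int_\G mb^2\,dx.
\end{equation}
\end{Lemma}
\begin{Proof}
Note that $\min m\le\bar m\le\max m$. For $0<\eps<\bar m$ take
$\phi=\min\{m,\eps\}$. Its derivative equals $\pd m$ on $\{m<\eps\}$ and
vanishes a.e.\ elsewhere, so
\[
\nu_0\|\pd\phi\|_2^2\le-\int_{\{0<m<\eps\}}b\,m\,\pd\phi\,dx
\le\eps\,\|b\|_\infty\,\big|\{0<m<\eps\}\big|^{1/2}\,\|\pd\phi\|_2 .
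\]
The sets $\{0<m<\eps\}$ decrease to the empty set as $\eps\to0$. Hence
$\|\pd\phi\|_2=o(\eps)$. Since $\max\phi=\eps$, inequality \eqref{osc} gives
$m\ge\phi\ge\eps-o(\eps)>0$ for small $\eps$.

We may now take $\phi=\log m$. Setting $Q=\int_\G|\pd m|^2/m\,dx$, we get
\[
\nu_0Q\le-\int_\G b\,\pd m\,dx\le Q^{1/2}\Big(\int_\G mb^2\,dx\Big)^{1/2},
\]
and so $\nu_0^2Q\le\int_\G mb^2\,dx$. By \eqref{osc}, the Cauchy-Schwarz
inequality and $\int_\G m\,dx=1$, we also have
$0\le\max m-\bar m\le\|\pd m\|_1\le Q^{1/2}$.
\end{Proof}

\subsection{Proof of Theorem \ref{main}}

We use Schaefer's theorem \cite[Theorem 11.3]{gt}: \emph{let $X$ be a Banach
space and $T:X\to X$ a continuous map which sends bounded sets to relatively
compact sets. If the set of all $z\in X$ such that $z=tT(z)$ for some
$t\in(0,1]$ is bounded, then $T$ has a fixed point.}

\begin{Proofc}{Proof of (i)}
\emph{The map.} Let $X=C^1(\G)\times C^0(\G)$. For $(u,\mu)\in X$ write
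\[
m=\bar m+\mu,\qquad f=V(m^+)-H(x,\pd u),\qquad b=\pd_pH(x,\pd u),
\]
and define
\[
T(u,\mu)=\big(S(f,0),\,S(0,-b\,m^+)\big).
\]
The functions $f$ and $bm^+$ are edgewise continuous. In the uniform norm they
depend continuously on $(u,\mu)$ and are bounded on bounded subsets of $X$. By
Lemma \ref{poisson}, $T$ is then continuous and bounded on bounded sets as a map
into $C^2(\G)\times H^1(\G)$. This space is compactly embedded in $X$.

\emph{The a priori bound.} Let $(u,\mu)=tT(u,\mu)$ with $t\in(0,1]$. Then
$u\in C^2(\G)$ and $\mu\in H^1(\G)$ have zero mean and, for all
$\phi\in H^1(\G)$,
\begin{equation}\label{tsys}
\int_\G\nu\,\pd u\,\pd\phi\,dx=t\int_\G(f-\mean f)\phi\,dx,\qquad
\int_\G(\nu\,\pd m+t\,b\,m^+)\,\pd\phi\,dx=0.
\end{equation}
By Lemma \ref{fp} with drift $tb$, the function $m$ is positive and, as
$t\le1$, it satisfies \eqref{maxm}. Let $M=\max m$. Taking $\phi=\mu$ in the
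first equation and $\phi=u$ in the second, we find
\[
t\int_\G f\,(m-\bar m)\,dx=\int_\G\nu\,\pd u\,\pd m\,dx=-t\int_\G m\,b\,\pd u\,dx.
\]
The parameter $t$ cancels, and we are left with
\begin{equation}\label{energy}
\int_\G m\big(b\,\pd u-H(x,\pd u)\big)dx+\bar m\int_\G H(x,\pd u)\,dx
=\int_\G V(m)(\bar m-m)\,dx.
\end{equation}
By convexity, $b\,\pd u-H(x,\pd u)\ge bq-H(x,q)$ for all $q\in\R$. The choice
$q=b/(2C)$ and \eqref{H2} give
\[
b\,\pd u-H(x,\pd u)\ge\frac{b^2}{4C}-C .
\]
Let $K_0=\max_{[0,\bar m]}|V|$. The last integrand in \eqref{energy} is at most
$K_0\bar m$ where $m\le\bar m$. By \eqref{Vlow}, it is at most $(\kappa M^2+K)m$
where $m>\bar m$. Inserting these bounds, \eqref{maxm} and \eqref{H2} into
\eqref{energy}, we obtain
\begin{equation}\label{key}
\frac{\nu_0^2}{4C}(M-\bar m)^2+\delta\bar m\,\|\pd u\|_2^2
\le\kappa M^2+K+K_0+2C.
\end{equation}
Since $\kappa<\nu_0^2/(4C)$, this bounds $M$, and then $\|\pd u\|_2$, in terms
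of the data alone. Now $\|\mu\|_\infty\le M$, and Lemma \ref{hjb} with $g=V(m)$
bounds $\|u\|_{C^1}$.

\emph{Conclusion.} By Schaefer's theorem, $T$ has a fixed point. It satisfies
\eqref{tsys} with $t=1$, as well as $m>0$, $\int_\G u\,dx=0$ and
$\int_\G m\,dx=1$. Set $\rho=\mean f$. Lemma \ref{parts} yields the HJB equation
and both transition conditions, and shows that $\nu\,\pd m+bm$ is constant on
each edge. Since $u\in C^2(\G)$, the drift $b$ is edgewise $C^1$. Hence
$m\in C^1(\G)$, then $m\in C^2(\G)$, and $(u,m,\rho)$ solves \eqref{MFG}.
\end{Proofc}

\begin{Proofc}{Proof of (ii)}
\emph{Existence.} By \eqref{Vmon}, the integral appearing there is never
negative. Given $r,s>0$, choose two disjoint closed intervals of the same small
length inside an edge. Let $m_1$ be equal to $r$ on the first, to $s$ on the
second, and elsewhere to the positive constant which makes its integral $1$.
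Define $m_2$ by exchanging $r$ and $s$. Mollifying $m_1$ and $m_2$ and passing
to the limit, we get $(V(r)-V(s))(r-s)\ge0$. Thus $V\ge V(0)$, and (i) applies
with $\kappa=0$.

\emph{Uniqueness.} Let $(u_k,m_k,\rho_k)$, $k=1,2$, be solutions. By
\eqref{wFP} and Lemma \ref{fp}, $m_k>0$. Set $w=u_1-u_2$, $h_k=H(x,\pd u_k)$ and
$b_k=\pd_pH(x,\pd u_k)$. By convexity,
\[
D_1:=h_2-h_1+b_1\pd w\ge0,\qquad D_2:=h_1-h_2-b_2\pd w\ge0 .
\]
Following \cite{ll}, test the difference of the two equations \eqref{wHJB} with
$m_1-m_2$, which has zero mean, and the difference of the two equations
\eqref{wFP} with $w$. Subtracting, we get
\[
\int_\G\big(V(m_1)-V(m_2)\big)(m_1-m_2)\,dx+\int_\G(m_1D_1+m_2D_2)\,dx=0.
\]
By \eqref{Vmon}, $m_1=m_2=:m$. It follows that $D_1=0$, that is
$h_1-h_2=b_1\pd w$. The difference of the equations \eqref{wHJB} now reads
\[
\int_\G\big[\nu\,\pd w\,\pd\phi+(b_1\pd w+\rho_1-\rho_2)\phi\big]dx=0
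\qquad\forall\phi\in H^1(\G).
\]
With $\phi=m$, this and \eqref{wFP} give $\rho_1=\rho_2$. With $\phi=mw$ we then
have
\[
\int_\G\nu m|\pd w|^2\,dx=-\int_\G(\nu\,\pd m+b_1m)\,\pd(w^2/2)\,dx=0,
\]
again by \eqref{wFP}. So $w$ is constant, and $\mean w=0$ gives $u_1=u_2$.
\end{Proofc}

\begin{Remark}
The same estimate gives existence for an arbitrary continuous $V$ when the
diffusion is large. Let $K=\max_{[0,2\bar m]}|V|$ and suppose that
$\nu_0^2\ge8C(C+K)|\G|^2$. Apply (i), with $\kappa=0$, to the coupling
$V(\min\{s,2\bar m\})$. Then \eqref{key} gives $M\le2\bar m$, so the solution
obtained also solves the original system.
\end{Remark}

\appendix
\section{Appendix: proof of Theorem \ref{counter}}\label{appendix}

Let $\G$ consist of two cycles $\G_1$ and $\G_2$, each of length $\pi$, which
meet at a single vertex $v$. For definiteness, each cycle is a triangle with
sides of length $\pi/3$. With $N=1600$, we take $V(s)=-48s^2$ and
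\[
\nu=1,\quad H=p^2\quad\text{on }\G_1;\qquad
\nu=N,\quad H=Np^2-N-1\quad\text{on }\G_2 .
\]
Conditions \eqref{H1}-\eqref{H2} hold with $\delta=1$ and $C=N+1$. As $H$ is
even in $p$, the orientation of the edges plays no role. The idea is that $\G_2$
acts on $\G_1$ almost as a Dirichlet condition, and this limits the mass that
$\G_1$ can carry. We assume that $(u,m,\rho)$ solves \eqref{MFG} and show that
$\int_\G m\,dx\le\pi/4$.

\subsection{Reduction to a Schr\"odinger equation}

Here $\pd_pH=2\nu p$. Taking $\phi=me^{2u}$ in \eqref{wFP}, we get
\[
\int_\G\nu e^{-2u}\,|\pd(me^{2u})|^2\,dx=0 .
\]
Hence $\psi:=\sqrt m$ is a positive constant multiple of $e^{-u}$, and
$\pd^2\psi/\psi=-\pd^2u+|\pd u|^2$.

Parametrize each cycle by $[0,\pi]$, starting and ending at $v$. At the vertices
of degree two, the first derivative of $u$ along the cycle is continuous by the
Kirchhoff condition, and the second is continuous by the HJB equation. So the
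restrictions $\psi_1,\psi_2$ of $\psi$ to $\G_1,\G_2$ are positive functions in
$C^2([0,\pi])$. Both equal $a:=\psi(v)$ at $0$ and at $\pi$. With
$\lambda=-\rho$, the HJB equation and the Kirchhoff condition at $v$ become
\begin{align}
&\psi_1''=(\lambda-48\psi_1^4)\,\psi_1,\label{A1}\\
&N\psi_2''=(\lambda+N+1-48\psi_2^4)\,\psi_2,\label{A2}\\
&\psi_1'(0)-\psi_1'(\pi)=N\big(\psi_2'(\pi)-\psi_2'(0)\big).\label{A3}
\end{align}
Two integrations by parts and \eqref{A1} give
\[
0<2a=\int_0^\pi(\psi_1''+\psi_1)\sin x\,dx
\le(\lambda+1)\int_0^\pi\psi_1\sin x\,dx .
\]
Thus $\lambda>-1$, and we can write $\lambda+N+1=Nk^2$ with $k>1$. Note that
$\lambda<Nk^2$.

\subsection{Estimates on the two cycles}

We use twice the following fact. If $\omega>0$, $z''\le\omega^2z$ on a compact
interval and $z\ge0$ at its endpoints, then $z\ge0$. Indeed, at a negative
minimum we would have $0\le z''\le\omega^2z<0$.

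\medskip
\emph{The cycle $\G_2$.} By \eqref{A2}, $\psi_2''\le k^2\psi_2$. If
$x\in[0,\pi/2]$, then $x+1/k<\pi$, and comparison gives
\[
\psi_2(x+y)\ge\psi_2(x)\,\frac{\sinh(1-ky)}{\sinh1}
\ge\psi_2(x)\,\frac{1-ky}{\sinh1}\qquad\text{for }0\le y\le1/k .
\]
Square and integrate in $y$. Since $\int_0^\pi\psi_2^2\,dx\le1$, we obtain
$\psi_2(x)^2\le3k\sinh^21<5k$. By reflection, the same bound holds on
$[\pi/2,\pi]$. Therefore $48\psi_2^4\le1200k^2=\frac34Nk^2$, and \eqref{A2}
gives $\psi_2''\ge(k/2)^2\psi_2$. A second comparison yields
\begin{equation}\label{A4}
\psi_2(x)\le a\,\frac{\cosh\big(\frac k2(x-\frac\pi2)\big)}{\cosh(k\pi/4)}\le a
\qquad\text{on }[0,\pi].
\end{equation}
Equality holds at both endpoints, so
\[
\psi_2'(\pi)-\psi_2'(0)\ge ka\tanh(k\pi/4)>ka/2 .
\]
By \eqref{A3}, at one of the two endpoints we have $|\psi_1'|>Nka/4$. At that
endpoint,
\begin{equation}\label{A5}
(\psi_1')^2>Nk^2a^2>\lambda a^2 .
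\end{equation}

\emph{The cycle $\G_1$.} By \eqref{A1}, the quantity
\[
E=(\psi_1')^2-\lambda\psi_1^2+16\psi_1^6
\]
is constant, and $E>0$ by \eqref{A5}. At a critical point of $\psi_1$ this
forces $\lambda<16\psi_1^4$, and hence $\psi_1''<0$. So every critical point is
a strict local maximum. As $\psi_1(0)=\psi_1(\pi)=a$, there is exactly one
critical point in $(0,\pi)$; the function $\psi_1$ increases before it and
decreases after it. In particular $\psi_1\ge a$, and \eqref{A4} gives
\begin{equation}\label{A6}
\int_{\G_2}m\,dx\le\pi a^2\le\int_{\G_1}m\,dx .
\end{equation}
Let $A$ be the maximum of $m=\psi_1^2$ on $\G_1$. Evaluating $E$ at the maximum
point, we find $E/A+\lambda=16A^2$. Since $E>0$, on $\G_1$ we have
\[
\Big(\frac{m'}{2m}\Big)^2=\frac Em+\lambda-16m^2
\ge\frac EA+\lambda-16m^2=16(A^2-m^2).
\]
Thus $m\le|m'|/\big(8\sqrt{A^2-m^2}\,\big)$ away from the maximum point.
Integrating over the two intervals on which $m$ is monotone, we conclude that
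\[
\int_{\G_1}m\,dx\le2\int_0^A\frac{ds}{8\sqrt{A^2-s^2}}=\frac\pi8 .
\]
With \eqref{A6}, this gives $\int_\G m\,dx\le\pi/4<1$, which contradicts the
normalization in \eqref{MFG}. \hfill$\Box$

\end{document}
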